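# Matching Gaussian Mixture Channel Estimators in Polynomial Time with Full or Random Pilots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel estimators based on Gaussian mixture models (GMMs) can approximate the optimal estimator, but finding a good mixture is computationally hard in general. We show that their performance can nevertheless be learned efficiently. Let the $N$-dimensional channel have an arbitrary distribution with at most unit average power per entry. Let the whitened observation matrix have full column rank and bounded condition number, and let the noise level be bounded. For every small $\delta>0$, a convex program that uses only noisy observations and runs in time $(NK)^{O(1/\delta)}$ then matches every $K$-component GMM estimator with means of norm $O(\sqrt N)$, up to a normalized mean square error of $O(N^{\delta-1/2}\sqrt{\log 2K})$. The covariances are unrestricted, and no separation is needed. For random pilot patterns, any fixed accuracy is reached in polynomial time for large $N$, provided that the signal-to-noise ratio is fixed, $K$ is polynomial, the competing covariances are bounded, and the channel satisfies a peak condition. For a fixed pattern with the same pilot density, this is impossible under a standard lattice assumption.

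## I. Introduction

The conditional mean estimator (CME) minimizes the mean square error (MSE) of channel estimation, but it depends on the unknown channel distribution. Koller, Fesl, Turan, and Utschick [1] fit a GMM to channel samples by expectation-maximization (EM) and use the closed-form CME of that GMM. For invertible observation matrices, they prove that such estimators converge pointwise to the true CME whenever the mixture densities converge uniformly to the channel density.

Their theorem shows that good GMM estimators exist. It does not show that one can be found. EM is a local method, and learning a GMM is as hard as worst-case lattice problems even if the data follow a GMM exactly [11]. We therefore ask whether a receiver with polynomial time and data can do as well as the best $K$-component GMM estimator when the channel distribution is arbitrary.

For the normalized MSE used in [1], the answer depends on the pilots.

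1. **Full pilots: yes.** Suppose that the condition number and the noise level are bounded and that the competing means have norm $O(\sqrt N)$. Then time polynomial in both $N$ and $K$ gives a vanishing excess error, even for $K=\exp(N^{0.99})$. If the channel is itself a GMM with polynomially many components, the CME is approached with no assumption on the GMM parameters beyond the power constraint (Theorem 1 and Corollary 1).
2. **Random pilots: yes.** Suppose that each entry is observed with a fixed probability and a fixed noise level. Then any fixed excess error is reached in polynomial time for large $N$. Here $K$ is polynomial, the competing covariances are also bounded, and a peak condition is needed (Theorem 2).
3. **Fixed incomplete pilots: no.** Under a lattice assumption, there are GMM channels on which a GMM estimator has vanishing error, while no polynomial-time learner can guarantee a constant improvement over the all-zero estimate (Theorem 3).

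Both positive results use only noisy pilot observations for training.

The method never identifies a mixture. Stein's identity predicts the correlation between the noise and the output of an affine filter, and in high dimension this prediction is accurate for a single observation. We estimate the noise by a short vector that nearly satisfies these predictions. Such a vector is about as good as every combination of the filters that were tested. If violations are measured by a $2t$-th moment, the unknown filters enter only through a moment tensor, and a convex relaxation of that tensor can be learned.

Section II gives the signal models, and Section III defines the benchmark and reviews earlier work. Section IV presents the estimator, its complexity, and the theorems. The proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The $t$-fold Kronecker power is $X^{\otimes t}$. We write $\operatorname{nMSE}(\hat h)=\frac1N\mathbb E\|h-\hat h\|^2$, where the expectation includes any training data. All quantities are real. Complex models are obtained by stacking real and imaginary parts.

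## II. Signal Models

The receiver observes
$$y=Ah+n,\qquad n\sim\mathcal N(0,\Sigma),\tag{1}$$
and knows $A$ and $\Sigma\succ0$. The channel $h\in\mathbb R^N$ is independent of $n$. Our only standing assumption on its distribution is $\mathbb E\|h\|^2\le N$.

### A. Full Pilots

Here $A$ has full column rank. With $\Gamma=(A^T\Sigma^{-1}A)^{-1}$, the least squares estimate
$$z=\Gamma A^T\Sigma^{-1}y=h+e,\qquad e\sim\mathcal N(0,\Gamma),\tag{2}$$
is a sufficient statistic. We set $\sigma^2=\|\Gamma\|$ and let $\kappa$ be the condition number of $\Sigma^{-1/2}A$. Single- and multiple-input systems with white noise and a full set of orthogonal equal-power pilots have $\kappa=1$.

### B. Random Pilots

Let $z=h+e$ with $e\sim\mathcal N(0,\Gamma)$ and $\Gamma=\sigma^2I$. A pattern $b\in\{0,1\}^N$ with independent Bernoulli($p$) entries is drawn independently of $(h,e)$, afresh for each observation. The receiver sees $b$ and $D_bz$, where $D_b=\operatorname{diag}(b)$. This is the wideband model of [1] with random pilot positions.

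### C. Fixed Pilots

Here $\Sigma=\sigma^2I$, and $A$ always selects the same $m=\lfloor pN\rfloor$ entries. After relabeling, these are the first $m$.

## III. Gaussian Mixture Models in the Literature

### A. The GMM Estimator

The CME of a GMM with means $\mu_k$ and covariances $C_k\succeq0$ is [1], [2]
$$\sum_{k=1}^K\pi_k\hat h_k,\qquad \hat h_k=\mu_k+C_kA^T(AC_kA^T+\Sigma)^{-1}(y-A\mu_k),\tag{3}$$
where $\pi_k=p(k\mid y)$ are the responsibilities.

We compete with a larger class. Let $\mathrm{OPT}_K(\rho,\tau)$ be the infimum of the nMSE of (3) over all parameters with $\|\mu_k\|\le\rho\sqrt N$ and $\|C_k\|\le\tau$, and over **all** random probability vectors $\pi$. The weights may even depend on $h$. The benchmark thus covers every GMM estimator with such parameters, however it was trained, as well as genie-aided selection of a component. Setting $\tau=\infty$ removes the restriction on the covariances.

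### B. Learning Mixtures and Their Estimators

The convergence theorem of [1] was transferred to mixtures of factor analyzers in [3], and EM was adapted to noisy and incomplete training data in [4]. These works give no guarantee that training finds a good mixture.

Algorithms that provably learn general GMMs take time at least exponential in $K$ [5], [6]. The closest result for estimation is that of Chen, Kontonis, and Shah [7]. They learn the score, and hence the denoiser, of a well-conditioned GMM to total squared error $\varepsilon$ in time $N^{\operatorname{poly}(K/\varepsilon)}$. For identity covariances, quasi-polynomial time suffices [8]. These algorithms assume that the data follow the model, and they reach a finer accuracy than ours. At that accuracy, there are lower bounds against polynomial time for general mixtures [10]–[12]. Baliga [9] obtains small per-entry score error with polynomially many samples for smooth distributions with bounded posterior covariance, a class that excludes widely separated modes.

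Several of our ingredients have precedents.

- The moment relaxation is that of Lasserre [13].
- A tradeoff between degree $2t$ and a factor $K^{1/(2t)}$ appears in sum-of-squares clustering [14], [15]. These methods, like the covariance clustering in [16], need concentration properties of the clusters. We use only the randomness of the noise and the pilots.
- Hazan and Ma [17] avoid the hardness of unsupervised learning by enlarging the class of outputs.
- Stein's identity [18] is used in [19], [20] to aggregate a *given* family of affine filters.
- Minimizing a norm while controlling residual correlations is the principle of the Dantzig selector [21].
- Withholding measurements as training targets is used in [22].

To our knowledge, no earlier method competes with the best GMM estimator for an arbitrary distribution in time polynomial in $N$ and $K$.

## IV. Main Part

### A. Channel Estimator

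Put $x=(z^T,\sqrt N)^T\in\mathbb R^{N+1}$, so that affine filters have the form $Wx$. For each of the first two signal models, we specify an observation $o$, a target $a$, a matrix $W_\theta\in\mathbb R^{N\times(N+1)}$ that is linear in $\theta\in\mathbb R^P$, and an observable proxy $c^T\theta$ for $a^TW_\theta x$.

*1) Full pilots.* Let $o=z$ and $a=e$. The vector $\theta$ lists the entries of $W_\theta$, and
$$c^T\theta=\langle[\Gamma,0],W_\theta\rangle.\tag{4}$$
We set $d=0$ in this case.

*2) Random pilots.* Fix $q\in(0,p)$ and a degree $d$. The pattern can be written as $b=\max(b',b'')$, where $b'$ and $b''$ are independent Bernoulli patterns with parameters $q$ and $(p-q)/(1-q)$. The receiver draws $(b',b'')$ from their conditional distribution given $b$, using fresh randomness. Let $o=(b',b'',D_bz)$ and $a=h$. The vector $\theta$ lists the entries of matrices $\Theta_{\mathcal I}$, one for each $\mathcal I\subseteq\{1,\dots,N\}$ with $|\mathcal I|\le d$, and
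$$W_\theta=\Big(\sum_{|\mathcal I|\le d}\Theta_{\mathcal I}\prod_{i\in\mathcal I}b''_i\Big)\operatorname{diag}(b'',1),\qquad c^T\theta=\frac1q(D_{b'}z)^TW_\theta x-\langle[\Gamma,0],W_\theta\rangle.\tag{5}$$

In both cases, define $V\in\mathbb R^{N\times P}$ by $V\theta=W_\theta x$. Both $V$ and $c$ are functions of $o$.

Fix an integer $t\ge1$. A linear functional $\Lambda$ on the homogeneous polynomials of degree $2t$ in $\theta$ is called *positive* if $\Lambda(\psi^2)\ge0$ for all homogeneous $\psi$ of degree $t$. Equivalently, its moment matrix $X_\Lambda=\Lambda(\theta^{\otimes t}(\theta^{\otimes t})^T)$ is positive semidefinite, where $\Lambda$ acts entrywise. For $\ell\in\mathbb R^P$, let
$$|\ell|_\Lambda=\Lambda\big((\ell^T\theta)^{2t}\big)^{1/(2t)}.$$
Let $\mathcal L$ be the convex set of positive functionals with
$$\mathbb E_{b''}\Lambda\big((W_\theta^TW_\theta)^{\otimes t}\big)\preceq I,\qquad \Lambda(\|\theta\|^{2t})\le R^{2t},\qquad R^2=N(4N+4)^d.\tag{6}$$
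For full pilots, the expectation is omitted. Call $\theta$ *admissible* if $\|\theta\|\le R$ and $\|W_\theta\|\le1$ for every pattern. Evaluation at an admissible point belongs to $\mathcal L$.

For a weight $\lambda\ge1$, define
$$\varphi(\Lambda,o)=\min_{f\in\mathbb R^N}\Big\{\|f\|^2+2\lambda\,|V^Tf-c|_\Lambda\Big\}.\tag{7}$$
Let $f_\Lambda(o)$ be the minimizer, and let $\Phi(\Lambda)=\mathbb E\varphi(\Lambda,o)$.

> **Algorithm 1**
>
> *Offline phase.* Given independent observations $o_1,\dots,o_M$, find $\hat\Lambda\in\mathcal L$ that maximizes $\hat\Phi(\Lambda)=\frac1M\sum_j\varphi(\Lambda,o_j)$ up to an additive error of $1$.
>
> *Online phase.* Given $o$, return $\hat h=z-f_{\hat\Lambda}(o)$ for full pilots and $\hat h=f_{\hat\Lambda}(o)$ for random pilots.

### B. Computational Complexity

Problem (7) is convex in $f$, and its value is concave in $\Lambda$. Both phases are therefore convex programs. Running times omit polynomial factors in the number of digits of the data and of the output.

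**Proposition 1.** *Let $t\le N$, and let $S\ge1$ satisfy $\mathbb E\|V\|^2\le S^2$ and $\mathbb E\|c\|^2\le S^2$. With $M=(PRS\lambda)^{O(t)}$ observations,*
$$\mathbb E\,\Phi(\hat\Lambda)\ge\sup_{\mathcal L}\Phi-2.$$
*Both phases of Algorithm 1 run in time $(PRS\lambda)^{O(t)}$.*

The proof is in Appendix A.

### C. Optimality of the Estimator

The following theorem and its corollary are proved in Appendix B.

**Theorem 1.** *Consider full pilots and any channel distribution with $\mathbb E\|h\|^2\le N$. Let $K\ge1$, $\rho\ge0$, and $1\le t\le N$, and put $r=\kappa(1+\rho)$. Algorithm 1 with $\lambda=rK^{1/(2t)}$ uses $K^{O(1)}(2Nr(1+\sigma))^{O(t)}$ time and noisy observations, and it satisfies*
$$\operatorname{nMSE}(\hat h)\le\mathrm{OPT}_K(\rho,\infty)+8r\sigma(1+\sigma)K^{1/(2t)}\sqrt{\frac tN}+\frac2N.\tag{8}$$

**Corollary 1.** *Consider full pilots with bounded $\kappa$ and $\sigma$, fix $\delta\in(0,1/3)$, and let $N$ be large.*

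*(i) If $\rho$ is bounded and $\log K\le N$, then $(NK)^{O(1/\delta)}$ time and observations suffice for*
$$\operatorname{nMSE}(\hat h)\le\mathrm{OPT}_K(\rho,\infty)+O\big(N^{\delta-1/2}\sqrt{\log2K}\big).$$

*(ii) Fix $\alpha>0$. If the channel is any GMM with at most $N^\alpha$ components and $\mathbb E\|h\|^2\le N$, then polynomial time and polynomially many observations suffice for*
$$\tfrac1N\,\mathbb E\big\|\hat h-\mathbb E[h\mid y]\big\|^2=O(N^{\delta-1/3}).$$

For $\log K>N$, the all-zero estimate already satisfies the bound in (i). The next theorem, proved in Appendix C, covers noninvertible observation matrices.

**Theorem 2.** *Fix $p,\delta,\varepsilon\in(0,1)$ and $\sigma,\rho,\tau,\alpha>0$. Consider random pilots and any channel distribution with*
$$\mathbb E\|h\|^2\le N,\qquad \mathbb E\|h\|_\infty^4\le N^{2-\delta}.\tag{9}$$
*There are $t,d,q$, depending only on the fixed constants, such that for all large $N$ and all $K\le N^\alpha$, Algorithm 1 with a suitable $\lambda$ satisfies*
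$$\operatorname{nMSE}(\hat h)\le\mathrm{OPT}_K(\rho,\tau)+\varepsilon.$$
*It uses polynomial time and polynomially many incomplete noisy observations.*

The peak condition in (9) holds for large $N$ if the entries of $h$ have uniformly bounded fourth moments.

The lower bound uses the homogeneous continuous learning with errors problem. For a unit vector $w\in\mathbb R^\nu$, let $H_w$ have density proportional to
$$e^{-\pi\|u\|^2}\sum_{j\in\mathbb Z}e^{-\pi\nu^2(j-2\sqrt\nu\,w^Tu)^2},\tag{10}$$
and let $G=\mathcal N(0,I_\nu/(2\pi))$.

**Assumption 1.** *For uniformly random $w$, no randomized algorithm with running time polynomial in $\nu$ distinguishes samples of $H_w$ from samples of $G$ with error probability tending to zero.*

Bruna, Regev, Song, and Tang [11] show that such an algorithm would yield polynomial-time quantum algorithms that approximate worst-case lattice problems within polynomial factors. The following theorem is proved in Appendix D.

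**Theorem 3.** *Fix $p,\delta,\varepsilon\in(0,1)$ and $\sigma>0$, and consider fixed pilots. For large $N$, there is a family $\mathcal F_N$ of GMM channel distributions, each with at most $N^\delta$ components and satisfying (9), with the following properties.*

*(i) For every member, some GMM estimator with at most $N^\delta$ components, $C_k=0$, and $\|\mu_k\|\le\sqrt N$ has nMSE $o(1)$, uniformly over the family. The all-zero estimate has nMSE $1-p+o(1)$.*

*(ii) Under Assumption 1, no learner with polynomial training and evaluation time achieves nMSE at most $1-p-\varepsilon$ on all of $\mathcal F_N$ for all large $N$. This holds even if it is trained on complete, noise-free channels.*

### D. Discussion of the Theorems

*The role of invertibility.* The authors of [1] left open how essential their invertibility assumption is. For efficient learning, it cannot simply be dropped. The instances of Theorem 3 meet the conditions that Theorem 2 places on the channel and the benchmark, and the pilot density is the same. Randomizing the pilot positions is what separates the two results. Theorem 3 is a worst-case statement, and its channels are not meant as propagation models.

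*The exponent $1/2$.* For our benchmark, the power $N^{-1/2}$ in (8) cannot be improved. Let $A=\Sigma=I$ and $L=\lfloor\sqrt N\rfloor$. Let the first $L$ entries of $h$ be independent random signs and the others zero. Then $h$ is a convex combination of the $2L$ vectors that have a single nonzero entry $\pm L$ among these positions, so $\mathrm{OPT}_{2L}(1,0)=0$. Every estimator based on $y$ has nMSE at least a constant times $L/N$.

*Conditionally Gaussian channels.* The simulations in [1] compare with a genie that knows the covariance of each zero-mean conditionally Gaussian channel. Let $A=I$ and $\Sigma=\sigma^2I$ with fixed $\sigma$. Suppose that polynomially many covariances cover all possible ones to precision $1/N$ in spectral norm. This holds for any bounded parameter set of fixed dimension with a polynomial Lipschitz constant. Since $C\mapsto C(C+\sigma^2I)^{-1}$ is $\sigma^{-2}$-Lipschitz, Corollary 1(i) shows that Algorithm 1 approaches the nMSE of this genie.

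*Limitations.* The learned estimator is not itself of the form (3). The polynomials in the running time have high degree, and the bounds are informative only for large $N$. The results concern what is possible in polynomial time, and we make no claim about performance at current array sizes.

## V. Conclusion and Outlook

Under the conditions of Corollary 1 and Theorem 2, the normalized MSE of the best GMM estimator can be approached in polynomial time from noisy pilots alone, whether or not the channel is a mixture. With fixed incomplete pilots, the same task is hard under a lattice assumption. It remains open whether the covariance bound in Theorem 2 can be removed, and whether the rate $N^{-1/2}$ improves when the competing weights must be responsibilities. Circulant or Kronecker filters would reduce the dimension $P$ and are a natural starting point for an implementation.

## Appendix A: Proof of Proposition 1

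**Lemma 1.** *For positive $\Lambda$, the map $\ell\mapsto|\ell|_\Lambda$ is a seminorm. The map $\Lambda\mapsto|\ell|_\Lambda$ is concave. For $\Lambda,\Lambda'\in\mathcal L$,*
$$|\ell|_\Lambda\le R\|\ell\|,\qquad \big||\ell|_\Lambda-|\ell|_{\Lambda'}\big|\le\|X_\Lambda-X_{\Lambda'}\|_F^{1/(2t)}\|\ell\|.$$

*Proof.* Let $F(\ell)=\Lambda((\ell^T\theta)^{2t})\ge0$. Its second derivative in a direction $\ell'$ is
$$2t(2t-1)\,\Lambda\Big(\big((\ell^T\theta)^{t-1}\ell'^T\theta\big)^2\Big)\ge0.$$
Thus $F$ is convex, even, and homogeneous of degree $2t$. Its $2t$-th root is the gauge of the symmetric convex set $\{F\le1\}$ and hence a seminorm.

The other claims follow from $F(\ell)=(\ell^{\otimes t})^TX_\Lambda\ell^{\otimes t}$, from $\operatorname{tr}X_\Lambda=\Lambda(\|\theta\|^{2t})$, and from the concavity and subadditivity of the root. ∎

*Proof of Proposition 1.* **Sample size.** Taking $f=0$ in (7) gives
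$$\|f_\Lambda\|^2\le\varphi(\Lambda,o)\le2\lambda R\|c\|.\tag{11}$$
Inserting the minimizer for one functional into the objective of another gives
$$|\varphi(\Lambda,o)-\varphi(\Lambda',o)|\le2\lambda\,U\,\|X_\Lambda-X_{\Lambda'}\|_F^{1/(2t)},\qquad U=\|V\|\sqrt{2\lambda R\|c\|}+\|c\|.\tag{12}$$
By Cauchy–Schwarz, $\mathbb EU\le3\lambda RS^2$.

The moment matrices lie in a Frobenius ball of radius $R^{2t}$ in dimension $P^{2t}$. For $\eta\le1$, the set $\mathcal L$ therefore has an $\eta^{2t}$-net of size $Q\le(3R/\eta)^{2tP^{2t}}$. On this net, we apply symmetrization and the maximal inequality for Rademacher sums, with the envelope (11). Together with (12), this gives
$$\mathbb E\sup_{\mathcal L}|\hat\Phi-\Phi|\le4\lambda RS\sqrt{\frac{2\log(2Q)}M}+12\lambda^2RS^2\eta.$$
Choose $\eta=(48\lambda^2RS^2)^{-1}$, and then choose $M$ so that the first term is at most $1/4$. The expected supremum is at most $1/2$. Including the optimization error, the expected loss in $\Phi$ is at most $2$.

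**Running time.** We use the ellipsoid method in the following form [23, Sec. 4.3]. Suppose that a convex body is given by an inner ball, an outer ball, and an approximate membership test. Then a linear function can be approximately maximized over it with a number of steps polynomial in the dimension and in the logarithms of the radius ratio and the inverse accuracy.

Applied to an epigraph, this solves (7) on the ball given by (11). Strong convexity converts accuracy of the value into accuracy of $f_\Lambda$. The function $\hat\Phi$ is concave, because each $\varphi(\cdot,o_j)$ is a minimum of concave functions, and (12) gives its modulus of continuity. The same method thus applies to its hypograph over $\mathcal L$, once $\mathcal L$ has a membership test and an inner ball.

Membership is tested by linear matrix inequalities of size $P^{O(t)}$. The expectation in (6) is computed by expanding into monomials of $b''$.

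For the inner ball, let $\Lambda_0$ be the expectation under $\theta\sim\mathcal N(0,\varsigma^2I)$ with $\varsigma^2=1/(2tP^2)$. We have $\|W_\theta\|^2\le P\|\theta\|^2$ and $\Lambda_0(\|\theta\|^{2t})\le(tP\varsigma^2)^t$, so both inequalities in (6) hold with a factor of $2$ to spare. If $\psi$ has the symmetric coefficient tensor $\Psi$, its Hermite component of degree $t$ gives $\Lambda_0(\psi^2)\ge\varsigma^{2t}\|\Psi\|_F^2$. Since $t\le N\le P$, the set $\mathcal L$ contains a ball of radius $P^{-O(t)}$ around $\Lambda_0$ in the space of functionals. ∎

## Appendix B: Proof of Theorem 1 and Corollary 1

The next two lemmas apply to both full and random pilots.

**Lemma 2.** *Suppose that $\mathbb E|V^Ta-c|_\Lambda\le\gamma$ for every $\Lambda\in\mathcal L$. Let $\theta_1/r,\dots,\theta_K/r$ be admissible, and let $\lambda=rK^{1/(2t)}$. Let $g=\sum_k\pi_kV\theta_k$ for any random probability vector $\pi$. With the sample size of Proposition 1,*
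$$\mathbb E\|a-f_{\hat\Lambda}\|^2\le\mathbb E\|a-g\|^2+4\lambda\gamma+2.$$

*Proof.* By Lemma 1, the objective in (7) is $\|f\|^2$ plus a convex function. Its value at $a$ therefore exceeds its minimum by at least $\|a-f_\Lambda\|^2$. Taking expectations, we obtain for every $\Lambda\in\mathcal L$
$$\mathbb E\|a-f_\Lambda\|^2\le\mathbb E\|a\|^2-\Phi(\Lambda)+2\lambda\gamma.\tag{13}$$

Let $\Lambda_*\in\mathcal L$ be the average of the evaluations at the points $\theta_k/r$, and put $\bar\theta=\sum_k\pi_k\theta_k$. For every $\ell$,
$$\lambda|\ell|_{\Lambda_*}=\Big(\sum_k(\ell^T\theta_k)^{2t}\Big)^{1/(2t)}\ge\max_k|\ell^T\theta_k|\ge|\ell^T\bar\theta|.$$
Since $g=V\bar\theta$, it follows for every $f$ that
$$\begin{aligned}
\|f\|^2+2\lambda|V^Tf-c|_{\Lambda_*}
&\ge\|f\|^2-2f^Tg+2c^T\bar\theta\\
&\ge-\|g\|^2+2a^Tg-2(V^Ta-c)^T\bar\theta\\
&\ge\|a\|^2-\|a-g\|^2-2\lambda|V^Ta-c|_{\Lambda_*}.
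\end{aligned}$$
This holds for each realization, so $\pi$ may depend on anything. Hence
$$\sup_{\mathcal L}\Phi\ge\mathbb E\|a\|^2-\mathbb E\|a-g\|^2-2\lambda\gamma.\tag{14}$$
Apply (13) to $\hat\Lambda$ conditionally on the training data, and then use Proposition 1 and (14). ∎

For $\Lambda\in\mathcal L$ and $Z\in\mathbb R^{N\times(N+1)}$, define
$$[\![Z]\!]=\Big(\mathbb E_{b''}\Lambda\big(\langle Z,W_\theta\rangle^{2t}\big)\Big)^{1/(2t)}.$$
This is a seminorm by Lemma 1 and Minkowski's inequality.

**Lemma 3.** *If $\xi$ is a centered Gaussian vector with covariance at most $\beta^2I$ and $u\in\mathbb R^{N+1}$ is fixed, then*
$$\mathbb E[\![\xi u^T]\!]\le\beta\sqrt t\,\|u\|.\tag{15}$$
*Moreover, $Z_0=ex^T-[\Gamma,0]$ satisfies*
$$\mathbb E[\![Z_0]\!]\le2\sigma(1+\sigma)\sqrt{tN}.\tag{16}$$

*Proof.* By Jensen's inequality, adding an independent centered Gaussian vector to $\xi$ cannot decrease the left side of (15). We may thus assume that the covariance is $\beta^2I$. As polynomials in $\theta$,
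$$\mathbb E_\xi(\xi^TW_\theta u)^{2t}=\beta^{2t}(2t-1)!!\,(u^{\otimes t})^T(W_\theta^TW_\theta)^{\otimes t}u^{\otimes t}.$$
Apply $\mathbb E_{b''}\Lambda$, and use (6) and $(2t-1)!!\le t^t$. This gives $\mathbb E[\![\xi u^T]\!]^{2t}\le(\beta\sqrt t\|u\|)^{2t}$, which implies (15).

Next, write $Z_0=ex_0^T+[ee^T-\Gamma,0]$ with $x_0=(h^T,\sqrt N)^T$. The vector $x_0$ is independent of $e$, and $\mathbb E\|x_0\|\le\sqrt{2N}$. By (15), the first term contributes at most $\sigma\sqrt{2tN}$.

For the second term, let $\tilde e$ be an independent copy of $e$. The vectors $e_\pm=(e\pm\tilde e)/\sqrt2$ are independent with distribution $\mathcal N(0,\Gamma)$, and
$$ee^T-\tilde e\tilde e^T=e_+e_-^T+e_-e_+^T.$$
Jensen's inequality, the triangle inequality, and (15) give
$$\mathbb E[\![\,[ee^T-\Gamma,0]\,]\!]\le2\,\mathbb E[\![\,[e_+e_-^T,0]\,]\!]\le2\sigma\sqrt t\,\mathbb E\|e_-\|\le2\sigma^2\sqrt{tN}.$$
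Adding the two contributions proves (16). ∎

*Proof of Theorem 1.* By (4), $(V^Te-c)^T\theta=\langle Z_0,W_\theta\rangle$. Lemma 2 therefore applies with $\gamma=2\sigma(1+\sigma)\sqrt{tN}$.

In terms of the sufficient statistic (2), the filters in (3) are $\hat h_k=z-B_k(z-\mu_k)$, where
$$B_k=\Gamma(C_k+\Gamma)^{-1}=\Gamma^{1/2}\big(I+\Gamma^{-1/2}C_k\Gamma^{-1/2}\big)^{-1}\Gamma^{-1/2}.$$
Hence $\|B_k\|\le\kappa$ for every $C_k\succeq0$. We have $z-\hat h_k=W_kx$ with $W_k=B_k[I,-\mu_k/\sqrt N]$ and $\|W_k\|\le r$. Since also $\|W_k/r\|_F\le\sqrt N=R$, the matrix $W_k/r$ is admissible.

With $g=\sum_k\pi_kW_kx$, we have
$$\|e-g\|=\Big\|h-\sum_k\pi_k\hat h_k\Big\|,\qquad \|e-f_{\hat\Lambda}\|=\|h-\hat h\|.$$
The algorithm does not depend on the competing parameters or weights, so taking the infimum in Lemma 2 proves (8). The complexity follows from Proposition 1 with $P=N(N+1)$, $\|V\|=\|x\|$, and $\|c\|\le\sigma^2\sqrt N$. ∎

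*Proof of Corollary 1.* Choose $t=\max\{1,\lceil\log K/(2\delta\log N)\rceil\}$. Then $t\le N$ for large $N$, $K^{1/(2t)}\le N^\delta$, and $N^t\le NK^{1/(2\delta)}$. This proves (i).

For (ii), let $\pi$ indicate the true component. The components with $\|\mu_k\|>\rho\sqrt N$ have total probability at most $\rho^{-2}$. Replace their parameters in (3) by $(0,\varsigma^2I)$ and let $\varsigma\to\infty$. Their filters tend to $z$, whose conditional nMSE is at most $\sigma^2$. The remaining filters are the conditional means given $y$ and the component. Therefore
$$\mathrm{OPT}_K(\rho,\infty)\le\operatorname{nMSE}(\mathbb E[h\mid y])+\sigma^2/\rho^2.$$
Apply (8) with $\rho=N^{1/6}$, noting that $t$ is now bounded. By the orthogonality principle, the excess nMSE over the CME equals $\frac1N\mathbb E\|\hat h-\mathbb E[h\mid y]\|^2$. ∎

## Appendix C: Proof of Theorem 2

Implied constants in this appendix depend on the fixed parameters and on $t,d,q$.

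**Step 1: The proxy is accurate.** By (5) and $h=z-e$,
$$(V^Th-c)^T\theta=\langle\xi x^T-Z_0,W_\theta\rangle,\qquad \xi=(I-D_{b'}/q)z.$$
The matrix $\xi x^T-Z_0$ is independent of $b''$. Jensen's inequality over $b''$ thus gives
$$\mathbb E|V^Th-c|_\Lambda\le\mathbb E[\![\xi x^T]\!]+\mathbb E[\![Z_0]\!].$$

Given $z$, the entries of $\xi$ are independent, centered, and bounded in magnitude by $\beta=\|z\|_\infty/q$. The expectation of a convex function of $\xi$ does not decrease if each entry is replaced by $\beta$ times a random sign, because a convex function lies below its chord. By Jensen's inequality, it again does not decrease if each sign is replaced by $\sqrt{\pi/2}$ times a standard Gaussian variable. Hence (15) yields
$$\mathbb E[\![\xi x^T]\!]\le\frac{\sqrt{\pi t/2}}q\,\mathbb E\big[\|z\|_\infty\|x\|\big].$$
(If a pilot reveals a real and an imaginary part together, apply this argument to the two halves of $\xi$ separately.)

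We have $\mathbb E\|x\|^2\le(2+\sigma^2)N$. By (9), $\mathbb E\|z\|_\infty^2=O(N^{1-\delta/2}+\log N)$. Together with (16), this shows that Lemma 2 applies with $\gamma=O(N^{1-\delta/4})$.

**Step 2: Withholding pilots costs little.** Fix a component $(\mu,C)$ with $\|C\|\le\tau$. Put $s=\tau/\sigma^2$, $w=z-\mu$, $D=D_b$, and $D''=D_{b''}$. Its filter in (3) is $\mu+F(D)w$, where
$$F(D)=CD(DCD+\sigma^2I)^{-1}D.$$
Let $v=F(D)w$ and $v''=F(D'')w$. Then $(\sigma^2I+CD)v=CDw$, and likewise for $v''$. Subtracting these equations gives
$$v-v''=(\sigma^2I+CD'')^{-1}C\,(D-D'')(w-v).$$
The matrix
$$(\sigma^2I+CD'')^{-1}C=C^{1/2}\big(\sigma^2I+C^{1/2}D''C^{1/2}\big)^{-1}C^{1/2}$$
has norm at most $s$. The vector $D(w-v)=\sigma^2(DCD+\sigma^2I)^{-1}Dw$ has norm at most $\|w\|$.

Given $(h,e,b)$ and the competing weights $\pi$, each observed position is missing from $b''$ with probability $\frac{q(1-p)}{p(1-q)}\le q/p$. Therefore
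$$\mathbb E\big[\|v-v''\|^2\,\big|\,h,e,b,\pi\big]\le s^2\frac qp\|w\|^2.\tag{17}$$

**Step 3: The filters are nearly polynomial in the pattern.** Truncate the Neumann series to obtain
$$F_J(D)=\frac1{\tau+\sigma^2}\,CD\sum_{j=0}^{J-1}\Big(\frac{\tau I-DCD}{\tau+\sigma^2}\Big)^jD.$$
Since $0\preceq DCD\preceq\tau I$, every pattern satisfies
$$\|F_J(D)\|\le s,\qquad\|F(D)-F_J(D)\|\le s\Big(\frac s{1+s}\Big)^J.\tag{18}$$

Now $\mu+F_J(D'')w=Wx$ with
$$W=\big[F_J(D''),\ (I-F_J(D''))\mu/\sqrt N\big].$$
This matrix has norm at most $r=(1+s)(1+\rho)$ and satisfies $W=W\operatorname{diag}(b'',1)$. It is a polynomial of degree at most $d=2J$ in $b''$.

By inclusion–exclusion, each coefficient in the multilinear expansion of $W/r$ is a signed sum of at most $2^d$ values of $W/r$. It thus has Frobenius norm at most $2^d\sqrt N$. There are at most $(N+1)^d$ coefficients. Hence $W=W_\theta$ for some $\theta$ such that $\theta/r$ is admissible.

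**Step 4: Conclusion.** Construct $\theta_k$ in this way for each component, and let $g=\sum_k\pi_kV\theta_k$. Convexity of the squared norm, (17), and (18) give
$$\Big(\tfrac1N\mathbb E\Big\|g-\sum_k\pi_k\hat h_k\Big\|^2\Big)^{1/2}\le s\Big(\sqrt{\tfrac qp}+\big(\tfrac s{1+s}\big)^J\Big)\big(\sqrt{1+\sigma^2}+\rho\big)=:\omega.$$
Choose the constants $q$ and $J$ so that $2\omega+\omega^2\le\varepsilon/2$. The zero filter shows that $\mathrm{OPT}_K(\rho,\tau)\le1$. The infimum of $\operatorname{nMSE}(g)$ is therefore at most $\mathrm{OPT}_K(\rho,\tau)+\varepsilon/2$.

Let $t=\lceil4\alpha/\delta\rceil$ and $\lambda=rK^{1/(2t)}\le rN^{\delta/8}$. Lemma 2 and Step 1 give
$$\operatorname{nMSE}(\hat h)\le\mathrm{OPT}_K(\rho,\tau)+\varepsilon/2+O(N^{-\delta/8}).$$

Finally, $P$ and $R$ are polynomial in $N$. So is $S$, because
$$\|V\|\le\sqrt P\|x\|,\qquad\|c\|\le\sqrt P\big(\|x\|^2/q+\sigma^2\sqrt N\big),$$
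and (9) gives $\mathbb E\|h\|^4\le N^4$. Proposition 1 completes the proof. ∎

## Appendix D: Proof of Theorem 3

Let $\nu=\lfloor N^{\delta/5}\rfloor$ and $\zeta=4\nu+\nu^{-2}$. Completing the square in (10) shows that $H_w$ is a Gaussian mixture. Component $j$ has weight proportional to $e^{-\pi j^2/\zeta}$ and mean $s_jw$, where $s_j=2\sqrt\nu\,j/\zeta$. Its variance is $1/(2\pi\nu^2\zeta)=O(\nu^{-3})$ along $w$ and $1/(2\pi)$ in all orthogonal directions. Let $\tilde H_w$ be the mixture restricted to $|j|\le\nu$. Its total variation distance from $H_w$ is $e^{-\Omega(\nu)}$.

**The channels.** Draw a uniform sign $\chi$. Draw $u\sim\tilde H_w$ if $\chi=1$ and $u\sim G$ otherwise. The channel $h(u,\chi)$ consists of $\nu^3$ copies of $u$, followed by zeros up to position $m$, followed by $N-m$ entries equal to $\chi$. Let $\mathcal F_N$ contain these distributions for all unit vectors $w$.

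Each is a GMM with $2\nu+2$ components, and its entries have uniformly bounded fourth moments. Moreover,
$$\mathbb E\|h\|^2=N-m+O(\nu^4)=(1-p+o(1))N.$$
This proves (9) and the claim about the all-zero estimate.

**Proof of (i).** Use the GMM with equal weights, zero covariances, and the $3(2\nu+1)$ means
$$h(s_jw,\,1),\qquad h\big((s_j\pm2/\nu)w,\,-1\big),\qquad|j|\le\nu.$$
Since $|s_j|\le\sqrt\nu/2$, their squared norms are $N-m+O(\nu^4)\le N$.

Let $T$ be the inner product of $w$ with the average of the $\nu^3$ noisy copies of $u$. Thus $T$ is $w^Tu$ plus Gaussian noise of variance $\sigma^2/\nu^3$. The responsibility of the mean $h(sw,\pm1)$ is proportional to $\exp(-\nu^3(T-s)^2/(2\sigma^2))$. We call $s$ a positive or negative center according to the sign. Let $\Delta=\min_{|j|\le\nu}|T-s_j|$, and note that the spacing of the $s_j$ is of order $\nu^{-1/2}$.

If $\chi=1$, Chebyshev's inequality gives $\Delta\le1/(2\nu)$ with probability $1-O(1/\nu)$. On this event, every negative center is at distance at least $3/(2\nu)$ from $T$.

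If $\chi=-1$, then $T$ is Gaussian with density at most $1$. The sum of this density over any translate of the grid $\{s_j\}$ is $O(\sqrt\nu)$. Hence $\Delta\ge3/(2\nu)$ with probability $1-O(\nu^{-1/2})$. On this event, some negative center is at distance $|\Delta-2/\nu|$ from $T$.

On either event, the squared distance to some center of the correct sign is smaller by at least $2/\nu^2$ than that to every center of the wrong sign. The wrong sign then has total responsibility $O(\nu e^{-\nu/\sigma^2})$. The observed entries contribute a squared error of $O(\nu^4)$ in expectation. The nMSE is therefore $O(\nu^{-1/2}+\nu^4/N)=o(1)$.

**Proof of (ii).** Suppose that such a learner exists. Every large $\nu$ equals $\lfloor N^{\delta/5}\rfloor$ for some $N$ that is polynomial in $\nu$. Given samples from an unknown source, either $H_w$ or $G$, generate channels as above, taking $u$ from the source whenever $\chi=1$. Train the learner on these channels and apply it to the observation of a fresh channel with sign $\chi$. Let $\hat\chi$ be the average of the last $N-m$ entries of the estimate, clipped to $[-1,1]$.

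If the source is $G$, the test observation and the training data are independent of $\chi$. Hence $\mathbb E[\chi\hat\chi]=0$.

If the source were $\tilde H_w$, the assumed guarantee would give
$$1-2\,\mathbb E[\chi\hat\chi]\le\mathbb E(\chi-\hat\chi)^2\le\frac{(1-p-\varepsilon)N}{N-m}\le1-\varepsilon.$$
Only polynomially many samples are used, so replacing $\tilde H_w$ by $H_w$ changes $\mathbb E[\chi\hat\chi]$ by $o(1)$. Thus $\mathbb E[\chi\hat\chi]\ge\varepsilon/2-o(1)$ for the source $H_w$, uniformly in $w$.

Repeat the experiment $\nu$ times with fresh samples, and compare the average of $\chi\hat\chi$ with $\varepsilon/4$. By Hoeffding's inequality, this identifies the source in polynomial time with error probability tending to zero, which contradicts Assumption 1. ∎
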